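# Accelerated Nonconvex Sampling under a Poincaré Inequality and a Lipschitz Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sampling from a Gibbs measure $\mu\propto\exp(-U)$ on $\mathbb R^d$ with no convexity of $U$. We assume that $\mu$ satisfies a Poincaré inequality with constant $\rho$, and that the Hessian of $U$ is bounded by $L$ and is $M$-Lipschitz in Frobenius norm. We show that negative curvature much larger than $(M\log(d+1))^{2/3}$ is exponentially rare under $\mu$, and we draw two consequences. First, with suitable friction, the high-resolution Langevin dynamics converges in $\chi^2$ divergence at rate at least $\rho/\sqrt{\rho+M^{2/3}}$, up to a logarithmic factor and independently of $L$. Apart from the additive contribution of the position noise, this is optimal in the worst case. Second, from a warm start, a Metropolis-adjusted kinetic sampler reaches high accuracy in total variation with
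$$\tilde{\mathcal O}\big(\sqrt{\kappa\kappa_M}+\kappa_Md^{1/4}\big),\qquad \kappa=L/\rho,\quad \kappa_M=1+M^{2/3}/\rho,$$
expected evaluations of $U$ and $\nabla U$. The first term is free of any power of the dimension. When $\kappa_Md^{1/4}\ll\kappa$, the bound lies below the order $\kappa$ that is needed without regularity of the Hessian. We apply the sampler to global optimization.

## 1 Introduction

A standard way to minimize a smooth nonconvex potential $U\colon\mathbb R^d\to\mathbb R$ globally is to sample from $\mu^a\propto\exp(-aU)$ for a large $a$, and to keep the best of several samples. The cost of this approach is the cost of nonconvex sampling. It is therefore natural to ask whether momentum, which accelerates convex optimization, also helps here.

With this aim, Cortild et al. (2025) proposed as a sampler the *high-resolution Langevin dynamics*, a stochastic version of the inertial system with Hessian-driven damping. After rescaling time and momentum, and absorbing $a$ into $U$, it reads
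$$
\begin{cases}
dX_t=(-\beta\nabla U(X_t)+Y_t)\,dt+\sqrt{2\beta}\,dB^x_t,\\
dY_t=(-\nabla U(X_t)-\alpha Y_t)\,dt+\sqrt{2\alpha}\,dB^y_t.
\end{cases}\tag{1}
$$
The case $\beta=0$ is the underdamped Langevin dynamics. The system also appears in Li et al. (2022), and was studied further in Wang et al. (2026) and Lv et al. (2026).

Cortild et al. assume that $U$ is $L$-smooth with a Lipschitz Hessian, and that the target satisfies a log-Sobolev inequality with constant $\rho$. They prove convergence at a rate of at most $2\rho\min(\alpha,\beta)$. An explicit step of length $L^{-1/2}$ is only stable if $\beta\lesssim L^{-1/2}$, so this rate corresponds at best to $\kappa=L/\rho$ steps, as for the overdamped dynamics. They suggest that an acceleration is present which their analysis does not capture.

The accelerated rates known so far rest on a global lower bound $\nabla^2U\succeq-L_-I$. Under a Poincaré inequality, the underdamped dynamics converges in $L^2$ at rate $\rho/\sqrt{\rho+L_-}$ (Cao et al., 2023; Fan et al., 2026). For convex $U$ and under a log-Sobolev inequality, the rate $\sqrt\rho$ also holds in entropy (Lu, 2026). For a general nonconvex potential $L_-$ is of order $L$, and the gain disappears.

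The same is true of algorithms. The reflected proximal sampler of Yuan et al. (2026) profits from a small $L_-$, and needs $\tilde{\mathcal O}(\kappa d^{1/4})$ queries when $L_-=L$. The exponent of the dimension can be made arbitrarily small (Guo et al., 2026). However, a lower bound of Zhou and Suzuki, reported in Yuan et al. (2026, Section 7), shows that $\Omega(\kappa)$ queries are necessary for $L$-smooth potentials. This holds even from a warm start and under a log-Sobolev inequality.

In deterministic nonconvex optimization, a Lipschitz Hessian is what allows momentum to beat gradient descent (Carmon et al., 2018; Jin et al., 2018). In sampling, this assumption has mostly served to reduce discretization errors (Ma et al., 2021; Chen and Gatmiry, 2023). We show that it also accelerates the dynamics itself: up to logarithms, $L_-$ can be replaced by $M^{2/3}$.

### 1.1 Contribution

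Throughout, the Hessian is bounded by $L$ and is $M$-Lipschitz in Frobenius norm.

1. We prove that the negative curvature of $U$ exceeds $(2M\log(d+1))^{2/3}+t$ with $\mu$-probability at most $\exp(-\frac43t^{3/2}/M)$. This needs no isoperimetry. Under a Poincaré inequality, we deduce a version of the Hessian estimate that convexity normally provides.
2. Under a Poincaré inequality, we determine the worst-case $L^2$ rate of System (1) at the best friction, up to a logarithmic factor. It is $\beta\rho+\rho/\sqrt{\rho+M^{2/3}}$. The system is thus accelerated whenever $\rho+M^{2/3}\ll L$. The acceleration comes from the momentum, and is also present for $\beta=0$.
3. Under a Poincaré inequality and from a warm start, we give a sampler with expected cost $\tilde{\mathcal O}(\sqrt{\kappa\kappa_M}+\kappa_Md^{1/4})$. To our knowledge, this is the first bound sublinear in $\kappa$ that allows negative curvature of order $L$. The sampler uses function values, and is not the discretization of Cortild et al. Combined with annealing, it yields a global optimization algorithm.

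### 1.2 Structure

Section 2 fixes notation and assumptions. Section 3 contains the results on negative curvature. Section 4 treats the dynamics and the sampler, and Section 5 the application to optimization. The longer proofs are in the appendix.

## 2 Notation and Assumptions

We write $|\cdot|$ for the Euclidean norm, and $|\cdot|_F$ and $|\cdot|_{\rm op}$ for the Frobenius and operator norms. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the probability measure at hand, with the Frobenius norm for matrix-valued functions. The total variation distance $\|\cdot\|_{\rm TV}$ is the $L^1$ distance between densities. The letters $c,C$ denote positive absolute constants, which may change from line to line. We set $H=\nabla^2U$ and $\mu\propto\exp(-U)$.

**Assumption 2.1.** The potential $U$ is of class $C^\infty$, $\exp(-U)$ is integrable, and there are $L,M>0$ such that
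$$|H(x)|_{\rm op}\le L,\qquad |H(x)-H(x')|_F\le M|x-x'|\qquad\text{for all }x,x'.$$

**Assumption 2.2.** There is a $\rho>0$ such that $\rho\operatorname{Var}_\mu(f)\le\|\nabla f\|^2$ for all $f\in H^1(\mu)$.

**Remark 2.3.** A log-Sobolev inequality implies Assumption 2.2 with the same constant. The Frobenius condition is the one used in Chen and Gatmiry (2023). A Hessian that is $M_{\rm op}$-Lipschitz in operator norm satisfies it with $M=\sqrt d\,M_{\rm op}$.

Often $M$ does not depend on $d$. If $U(x)$ is a quadratic form plus $\sum_i\phi_i((Ax)_i)$, one may take $M=|A|_{\rm op}^3\max_i\|\phi_i'''\|_\infty$. For the Rastrigin function $|x|^2+\sum_i(1-\cos2\pi x_i)$, this gives $M=8\pi^3$.

Since third derivatives are symmetric, every unit vector $e$ satisfies
$$|\nabla(He)|_F=|\partial_eH|_F\le M.\tag{2}$$
The *negative curvature* of $U$ is $\lambda(x)=\max\{0,-\lambda_{\min}(H(x))\}$. It is $M$-Lipschitz and takes values in $[0,L]$.

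Let $\nabla^*w=-\operatorname{div}w+\nabla U\cdot w$ be the adjoint of the gradient in $L^2(\mu)$. Let $\mathcal D=\nabla^*\nabla$, a nonnegative self-adjoint operator with core $C_c^\infty$. Integration by parts gives two identities. For a smooth compactly supported vector field $w$,
$$\|\nabla^*w\|^2=\int\big(\operatorname{tr}((\nabla w)^2)+w^THw\big)\,d\mu.\tag{3}$$
For $\varphi$ in the domain of $\mathcal D$ and $\xi$ bounded and Lipschitz,
$$\|\nabla(\xi\varphi)\|^2=\langle\xi^2\varphi,\mathcal D\varphi\rangle+\|\varphi\nabla\xi\|^2.\tag{4}$$

We also recall some standard facts on strongly log-concave measures (Bakry et al., 2014; Brascamp and Lieb, 1976; Aida and Stroock, 1994).

**Lemma 2.4.** Let $\nu\propto\exp(-V)$ with $\frac1{2\eta}I\preceq\nabla^2V\preceq\frac3{2\eta}I$. Then:

1. $\mathbb E|G-\mathbb EG|^2\le2\eta\,\mathbb E|\nabla G|_F^2$ and $\|G-\mathbb EG\|_q\le C\sqrt{q\eta}\,\|\nabla G\|_q$, for smooth vector-valued $G$ and $q\ge2$.
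2. $\mathrm{KL}(\nu'\|\nu)\le\eta\,\mathbb E_{\nu'}|\nabla\log(\nu'/\nu)|^2$.
3. $\frac{2\eta}3I\preceq\operatorname{Cov}(\nu)\preceq\mathbb E[(\nabla^2V)^{-1}]$ and $\mathbb E|x-\operatorname{argmin}V|^2\le2\eta d$.

The vector-valued moment bound follows from the scalar one applied to $|G-\mathbb EG|$.

## 3 Negative Curvature

The first result says that a Gibbs measure puts little mass where the curvature is very negative. Its proof combines the nonnegativity of (3) with a matrix exponential weight, a device familiar from matrix concentration (see Huang and Tropp, 2021).

**Theorem 3.1.** Let Assumption 2.1 hold and set $s_0=(2M\log(d+1))^{2/3}$. Then, for all $u\in H^1(\mu)$,
$$\int\lambda u^2\,d\mu\le\|\nabla u\|^2+s_0\|u\|^2,\tag{5}$$
and, for all $t\ge0$,
$$\mu(\lambda\ge s_0+t)\le\exp\Big(-\frac{4t^{3/2}}{3M}\Big).\tag{6}$$

*Proof.* By density we may take $u\in C_c^\infty$. Fix $\theta>0$, and set
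$$Z=1+\operatorname{tr}e^{-\theta H},\qquad n=Z^{-1/2}\big(e^{-\theta H/2},1\big).$$
Thus $n(x)$ is a unit vector in $\mathbb R^{d\times d}\times\mathbb R$.

Fix a point, and work in an eigenbasis of $H$ with eigenvalues $h_1,\dots,h_d$. The entry $(i,j)$ of $\partial_ke^{-\theta H/2}$ is $(\partial_kH)_{ij}$ times the divided difference of $h\mapsto e^{-\theta h/2}$ at $h_i,h_j$. The square of this divided difference is at most $\frac{\theta^2}8(e^{-\theta h_i}+e^{-\theta h_j})$. By (2),
$$\sum_k|\partial_ke^{-\theta H/2}|_F^2\le\frac{\theta^2}4\sum_ie^{-\theta h_i}\sum_{j,k}(\partial_kH)_{ij}^2\le\frac{\theta^2M^2}4Z.$$
Normalizing a vector $N$ gives $|\nabla(N/|N|)|\le|\nabla N|/|N|$, so $|\nabla n|^2\le\theta^2M^2/4$. Since $|n|=1$, we also have $|\nabla(un)|^2=|\nabla u|^2+u^2|\nabla n|^2$.

Equation (3) implies $-\int w^THw\,d\mu\le\|\nabla w\|^2$. We apply this to each column of $uZ^{-1/2}e^{-\theta H/2}$ and sum, which gives
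$$\int u^2\,\frac{\operatorname{tr}(-He^{-\theta H})}Z\,d\mu\le\|\nabla u\|^2+\frac{\theta^2M^2}4\|u\|^2.$$
The fraction on the left equals $(\log Z-\mathcal S)/\theta$, where $\mathcal S\le\log(d+1)$ is the entropy of the probability vector $(e^{-\theta h_1},\dots,e^{-\theta h_d},1)/Z$. As $\log Z\ge\theta\lambda$, the fraction is at least $\lambda-\log(d+1)/\theta$. The choice $\theta^3=2\log(d+1)/M^2$ proves (5).

For the tail, let $G(\theta)=\mathbb E_\mu e^{\theta\lambda}$. Inequality (5) with $u=e^{\theta\lambda/2}$ reads $G'\le(s_0+\theta^2M^2/4)G$. Hence $G(\theta)\le\exp(\theta s_0+\theta^3M^2/12)$. Markov's inequality with $\theta=2\sqrt t/M$ gives (6). $\square$

**Remark 3.2.** The Frobenius norm cannot be replaced by the operator norm in Theorem 3.1. Let $U(x)=d\,\phi(|x|/d^{1/3})$ with $\phi(r)=(1+r^2)^{1/4}$, so that $M_{\rm op}\le C$. By Laplace's method, $|x|/d^{1/3}$ concentrates as $d\to\infty$ at the root of $r\phi'(r)=1$. This root exceeds $\sqrt2$, so $\phi''$ is negative there. Hence $\lambda\ge cd^{1/3}$ with probability tending to one.

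For convex $U$, Equation (3) gives $\|\nabla^2\varphi\|\le\|\mathcal D\varphi\|$. This is where the $L^2$ acceleration results use convexity, and the next theorem replaces it. Define
$$\Lambda=\rho+\Big(M\log\big(2d+M^{2/3}/\rho\big)\Big)^{2/3}.$$

**Theorem 3.3.** Under Assumptions 2.1 and 2.2, every $\varphi$ in the domain of $\mathcal D$ satisfies
$$\|\nabla^2\varphi\|^2\le9\|\mathcal D\varphi\|^2+C\Lambda\|\nabla\varphi\|^2.$$

The tail bound alone does not suffice, since $\nabla\varphi$ could be concentrated on the rare set where $\lambda$ is large. In Appendix A.1 we exclude this by a decay estimate in the spirit of Agmon (1982).

## 4 High-Resolution Langevin

### 4.1 Continuous-Time Study

System (1) has invariant law $\pi=\mu\otimes\mathcal N(0,I)$. Let $P_t$ be its semigroup on $L^2(\pi)$, and let $\mu_t$ be the law of $(X_t,Y_t)$.

**Theorem 4.1.** Let Assumptions 2.1 and 2.2 hold, and let $\alpha>0$ and $\beta\ge0$. Set
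$$r=\min(\alpha,\beta\rho)+\frac{\alpha\rho}{\alpha^2+\Lambda}.$$
Then $\|P_tf\|\le2e^{-crt}\|f\|$ for all $f\in L^2(\pi)$ of mean zero. In particular,
$$\mathrm{KL}(\mu_t\|\pi)\le\chi^2(\mu_t\|\pi)\le4e^{-2crt}\chi^2(\mu_0\|\pi).$$
The friction $\alpha=\sqrt\Lambda+\beta\rho$ gives $r\ge c(\beta\rho+\rho/\sqrt\Lambda)$.

The proof, in Appendix A.2, inserts Theorem 3.3 into the method of Dolbeault et al. (2015), with a shifted corrector as in Fan et al. (2026). The rate does not depend on $L$. If $M^{2/3}\log^{2/3}(2d)\lesssim\rho$, it is at least the rate $\sqrt\rho$ of the convex case, up to a constant.

No choice of friction improves the rate by more than the logarithmic factor, as the following proposition shows. It is proved in Appendix A.3.

**Proposition 4.2.** For all $\rho,M>0$, there is a one-dimensional potential satisfying Assumptions 2.1 and 2.2, for some $L$, with the following property. For all $\alpha>0$ and $\beta\ge0$, if $\|P_tf\|\le2e^{-rt}\|f\|$ for all $t\ge0$ and all $f$ of mean zero, then
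$$r\le C\Big(\beta\rho+\frac{\rho}{\sqrt{\rho+M^{2/3}}}\Big).$$

### 4.2 Discrete-Time Study

To turn this rate into a query bound, we need steps of length close to $L^{-1/2}$, even in high dimension. We use an integrator that is exact in energy for quadratic potentials, so that its error is governed by $M$ and not by $L$.

Fix $\eta>0$ and an integer $J\ge1$. For $z\in\mathbb R^d$, define
$$V_z(x)=U(x)+\frac{|x-z|^2}{2\eta},\qquad m_0(z)=z,\qquad m_{i+1}(z)=z-\eta\nabla U(m_i(z)).$$
The point $m(z)=m_J(z)$ approximates the minimizer of $V_z$.

**Algorithm 1** (Kinetic Sampling Algorithm)

*Require:* an initial distribution $\nu_0$, and parameters $\eta,p,J,K$.

1. Simulate $x\sim\nu_0$.
2. For $k=1,\dots,K$:
   - Simulate $z\sim\mathcal N(x,\eta I)$, and an integer $n\ge0$ with probability $p(1-p)^n$.
   - Repeat the following two moves $n$ times:
     - replace $x$ by $x'=2m(z)-x$ with probability $\min\{1,e^{V_z(x)-V_z(x')}\}$;
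     - replace $z$ by $2x-z$.
3. Return $x$.

**Remark 4.3.** Write $y=(z-x)/\sqrt\eta$ for the momentum. If $m(z)$ is the exact minimizer, an accepted pair of moves is one implicit midpoint step of length $2\sqrt\eta$ for $\dot x=y$, $\dot y=-\nabla U(x)$. A rejection reverses the momentum, as in Horowitz (1991). Random refreshment replaces the friction, as in Bou-Rabee and Sanz-Serna (2017).

The pair $(x,z)$ is that of the proximal sampler (Lee et al., 2021), and the reflections are a form of overrelaxation (Adler, 1981). Reflections of this pair, analysed through the conditional covariance of $x$ given $z$, are used in Yuan et al. (2026). What is new here is that $M$ controls both this covariance and the rejections.

Recall that $\kappa=L/\rho$ and $\kappa_M=1+M^{2/3}/\rho$.

**Theorem 4.4.** There are absolute constants $c_0,C_0>0$ such that the following holds. Let Assumptions 2.1 and 2.2 hold, let $\varepsilon\in(0,1)$, and suppose that $1+\chi^2(\nu_0\|\mu)\le B$. Set
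$$\ell=C_0\log\frac{2d\kappa\kappa_MB}\varepsilon,\qquad s=\rho+3(M\ell)^{2/3},$$
$$\eta=c_0\min\Big\{\frac1{L+s},\sqrt{\frac s{M^2d\ell^3}}\Big\},\qquad p=\sqrt{\eta s},\qquad J=\lceil\ell\rceil,\qquad K=\Big\lceil\frac{C_0s\ell}\rho\Big\rceil.$$
Then the law $\nu_K$ of the output of Algorithm 1 satisfies $\|\nu_K-\mu\|_{\rm TV}\le\varepsilon$. The expected number of evaluations of $U$ and $\nabla U$ is
$$\mathcal O\Big(\ell^3\big(\sqrt{\kappa\kappa_M}+\kappa_Md^{1/4}\big)\Big).$$

The proof is in Appendix A.4.

**Remark 4.5.** When $\kappa\ge\kappa_M\sqrt d$, the cost is $\tilde{\mathcal O}(\sqrt{\kappa\kappa_M})$, with no power of $d$. When $M\lesssim\rho^{3/2}$, it is $\tilde{\mathcal O}(\sqrt\kappa+d^{1/4})$.

Replacing $U$ by $aU$ multiplies $L$ and $L_-$ by $a$, but multiplies $M^{2/3}$ only by $a^{2/3}$. Low temperatures therefore favour the present bounds over those based on $L_-$, as long as the Poincaré constant decays at most polynomially in $a$.

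## 5 Optimization

We now use Algorithm 1 as the oracle in the best-of-$N$ scheme of Cortild et al. (2025). Annealing supplies the warm starts. We assume that $U$ attains its minimum $U^*$, and that $\exp(-a_0U)$ is integrable for some $a_0>0$.

**Corollary 5.1.** Let $U$ satisfy the derivative bounds of Assumption 2.1, and let $\varepsilon,\delta\in(0,1)$. Let $\bar a>2a_0$, $\Gamma\ge1$ and $\rho>0$ be such that $\bar a\ge4\Gamma/\varepsilon$ and, for all $a\in[a_0,\bar a]$:

- $\mu^a$ satisfies a Poincaré inequality with constant $\rho$;
- $a\,\mathbb E_{\mu^a}[U-U^*]\le\Gamma$.

Suppose that samples from $\mu^{2a_0}$ are available. Then the best output $\tilde X$ of $N=\lceil\log_2(1/\delta)\rceil$ independent annealed runs of Algorithm 1 satisfies $\mathbb P(U(\tilde X)-U^*\ge\varepsilon)\le\delta$. The expected cost of each run is
$$\tilde{\mathcal O}\Big(\Gamma\big(\sqrt{\kappa\kappa_M}+\kappa_Md^{1/4}\big)\Big),\qquad\kappa=\frac{\bar aL}\rho,\quad\kappa_M=1+\frac{(\bar aM)^{2/3}}\rho,$$
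where the hidden factor is polylogarithmic in $d,\kappa,\kappa_M,\Gamma$ and $\bar a/a_0$.

*Proof.* Starting from $2a_0$, pass from $a$ to $a'=\min\{\bar a,a(1+\frac1{2\Gamma})\}$. This takes $n=\mathcal O(\Gamma\log(\bar a/a_0))$ stages. Let $Z(a)=\int e^{-a(U-U^*)}$. This function is decreasing, and $-(\log Z)'(a)\le\Gamma/a$. As $2a-a'\ge a/2\ge a_0$,
$$1+\chi^2(\mu^a\|\mu^{a'})=\frac{Z(2a-a')Z(a')}{Z(a)^2}\le\exp\Big(\frac{\Gamma(a'-a)}{2a-a'}\Big)\le e.$$
At each stage, run Algorithm 1 on $a'U$ with $B=e$ and accuracy $1/(4n)$. Markov kernels contract total variation, so the final law is within $1/4$ of $\mu^{\bar a}$. By Markov's inequality, $\mu^{\bar a}(U-U^*\ge\varepsilon)\le1/4$. Each run therefore fails with probability at most $1/2$. $\square$

**Remark 5.2.** One may always take $\Gamma=\max\{1,\frac d2\log(e\kappa)\}$, by the entropy argument of Raginsky et al. (2017). Indeed, the differential entropy of $\mu^a$ equals $a\,\mathbb E[U-U^*]+\log Z(a)$ and is at most $\frac d2\log(2\pi e/\rho)$, while $Z(a)\ge(2\pi/(aL))^{d/2}$.

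For a fixed potential with $\Gamma$ bounded, the cost of a run scales as $\varepsilon^{-5/6}\rho^{-1}$, up to logarithms. A sampler whose cost is linear in $\kappa$ would give $\varepsilon^{-1}\rho^{-1}$.

## 6 Conclusions

Under a Poincaré inequality and a Frobenius-Lipschitz Hessian, the quantity that limits acceleration is $M^{2/3}$, and not the worst negative curvature of $U$. This gives the worst-case $L^2$ rate of the high-resolution Langevin dynamics up to a logarithm. It also gives a warm-start sampler whose cost can be far below $\kappa$.

### 6.1 Open Questions

1. Theorems 4.1 and 4.4 depend on the initial $\chi^2$ divergence, whose logarithm is typically of order $d$ or more for a cold start. We do not know how much of the acceleration survives in entropy under a log-Sobolev inequality.
2. Proposition 4.2 concerns System (1) only. Is $\sqrt{\kappa\kappa_M}$ a lower bound for all first-order samplers?
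3. The term $\kappa_Md^{1/4}$ comes from the Metropolis rejections. A more accurate reflection might remove it.
4. We have not determined the optimal logarithmic factor in $\Lambda$, nor whether the dimension must appear in it.

## References

Adler, S. L. (1981). Over-relaxation method for the Monte Carlo evaluation of the partition function for multiquadratic actions. *Phys. Rev. D*, 23.

Agmon, S. (1982). *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*. Princeton University Press.

Aida, S. and Stroock, D. (1994). Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Math. Res. Lett.*, 1.

Bakry, D., Gentil, I., and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Bou-Rabee, N. and Sanz-Serna, J. M. (2017). Randomized Hamiltonian Monte Carlo. *Ann. Appl. Probab.*, 27.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 22.

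Cao, Y., Lu, J., and Wang, L. (2023). On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. *Arch. Ration. Mech. Anal.*, 247.

Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A. (2018). Accelerated methods for nonconvex optimization. *SIAM J. Optim.*, 28.

Chen, Y., Chewi, S., Salim, A., and Wibisono, A. (2022). Improved analysis for a proximal algorithm for sampling. *COLT*.

Chen, Y. and Gatmiry, K. (2023). When does Metropolized Hamiltonian Monte Carlo provably outperform Metropolis-adjusted Langevin algorithm? arXiv:2304.04724.

Cortild, D., Delplancke, C., Oudjane, N., and Peypouquet, J. (2025). Global optimization algorithm through high-resolution sampling. *TMLR*. arXiv:2410.13737.

Dolbeault, J., Mouhot, C., and Schmeiser, C. (2015). Hypocoercivity for linear kinetic equations conserving mass. *Trans. Amer. Math. Soc.*, 367.

Fan, Z., Li, B., and Lu, J. (2026). Sharp hypocoercive convergence estimates for underdamped Langevin dynamics via the modified $L^2$ method. Preprint.

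Guo, W., Yuan, B., He, Y., Liang, J., Tao, M., and Chen, Y. (2026). Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442.

Helffer, B. and Nier, F. (2005). *Hypoelliptic Estimates and Spectral Theory for Fokker–Planck Operators and Witten Laplacians*. Springer.

Horowitz, A. M. (1991). A generalized guided Monte Carlo algorithm. *Phys. Lett. B*, 268.

Huang, D. and Tropp, J. A. (2021). From Poincaré inequalities to nonlinear matrix concentration. *Bernoulli*, 27.

Jin, C., Netrapalli, P., and Jordan, M. I. (2018). Accelerated gradient descent escapes saddle points faster than gradient descent. *COLT*.

Lee, Y. T., Shen, R., and Tian, K. (2021). Structured logconcave sampling with a restricted Gaussian oracle. *COLT*.

Li, R., Zha, H., and Tao, M. (2022). Hessian-free high-resolution Nesterov acceleration for sampling. *ICML*.

Lu, J. (2026). A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. Preprint.

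Lv, W., Wang, X., Wang, Y., and Zhu, L. (2026). Improved analysis for Hessian-free high-resolution Monte Carlo sampling. arXiv:2608.25052.

Ma, Y.-A., Chatterji, N. S., Cheng, X., Flammarion, N., Bartlett, P. L., and Jordan, M. I. (2021). Is there an analog of Nesterov acceleration for gradient-based MCMC? *Bernoulli*, 27.

Muckenhoupt, B. (1972). Hardy's inequality with weights. *Studia Math.*, 44.

Raginsky, M., Rakhlin, A., and Telgarsky, M. (2017). Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. *COLT*.

Wang, X., Wang, Y., and Zhu, L. (2026). Sampling non-log-concave densities via Hessian-free high-resolution dynamics. arXiv:2601.02725.

Yuan, B., Guo, W., and Chen, Y. (2026). Reflected proximal dynamics for accelerated high-accuracy log-concave sampling and beyond. arXiv:2610.16248.

## A Deferred Proofs

### A.1 Proof of Theorem 3.3

Let $k\ge1$ be the smallest integer with $4^k\ge M^{2/3}/\rho$. Set $s=(kM)^{2/3}$ and $\bar t=2s_0+9s$, so that $9M^{2/3}\le\bar t\le C\Lambda$. Let $\Pi$ be the spectral projector of $\mathcal D$ on $[0,s]$, and let $N(t)$ be the operator norm of $\mathbf 1_{\{\lambda>t\}}\Pi$.

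**Step 1: low-energy functions avoid negative curvature.** Let $t\ge s_0+8s$ and $\Delta=M/\sqrt s$. Set $\xi=\min\{1,(\lambda-t)_+/\Delta\}$, so that $|\nabla\xi|\le\sqrt s\,\mathbf 1_{\{\lambda>t\}}$.

Let $\varphi=\Pi\varphi$ have norm one. Then $\mathcal D\varphi$ lies in the range of $\Pi$ and has norm at most $s$. By (5) and (4),
$$8s\|\xi\varphi\|^2\le\|\nabla(\xi\varphi)\|^2=\langle\xi^2\varphi,\mathcal D\varphi\rangle+\|\varphi\nabla\xi\|^2\le2sN(t)^2.$$
Hence $N(t+\Delta)\le N(t)/2$. Since $k\Delta=s$, we obtain $N(\bar t)\le2^{-k}$.

Now let $\varphi$ be any function of mean zero in the domain of $\mathcal D$. Splitting $\varphi=(1-\Pi)\varphi+\Pi\varphi$ and using the Poincaré inequality,
$$\|\mathbf 1_{\{\lambda>\bar t\}}\varphi\|\le\big(s^{-1/2}+2^{-k}\rho^{-1/2}\big)\|\nabla\varphi\|\le2M^{-1/3}\|\nabla\varphi\|.\tag{7}$$

**Step 2: passing to the gradient.** Now take $\xi=(\sqrt\lambda-\sqrt{\bar t})_+$. It satisfies
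$$\xi^2\le\lambda\le2\xi^2+2\bar t,\qquad|\nabla\xi|^2\le\frac{M^2}{4\bar t}\mathbf 1_{\{\lambda>\bar t\}}.$$
Write $G=\|\nabla(\xi\varphi)\|^2$ and $F=\|\varphi\nabla\xi\|^2$. Where $\xi\neq0$, we have $\lambda-s_0\ge\lambda/2\ge\xi^2/2$. Thus (5) gives $\|\xi^2\varphi\|^2\le2G$.

By (4), $G\le\sqrt{2G}\,\|\mathcal D\varphi\|+F$, so $G\le2\|\mathcal D\varphi\|^2+2F$. It follows that
$$\|\xi\nabla\varphi\|^2\le2G+2F\le4\|\mathcal D\varphi\|^2+6F.$$
By (7), $F\le M^{4/3}\bar t^{-1}\|\nabla\varphi\|^2\le\frac{\bar t}{81}\|\nabla\varphi\|^2$. Therefore
$$\int\lambda|\nabla\varphi|^2\,d\mu\le8\|\mathcal D\varphi\|^2+3\bar t\,\|\nabla\varphi\|^2.$$
This inequality is unchanged when a constant is added to $\varphi$.

Finally, (3) with $w=\nabla\varphi$ gives $\|\nabla^2\varphi\|^2\le\|\mathcal D\varphi\|^2+\int\lambda|\nabla\varphi|^2d\mu$ on $C_c^\infty$, and hence on the whole domain. $\square$

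### A.2 Proof of Theorem 4.1

The generator of System (1) is $\mathcal L=\mathcal A-\beta\mathcal D-\alpha\nabla_y^*\nabla_y$, where $\mathcal A=y\cdot\nabla_x-\nabla U\cdot\nabla_y$ is antisymmetric in $L^2(\pi)$. The operator $\mathcal L$ is hypoelliptic with a smooth drift of linear growth, so $C_c^\infty$ is a core (see the argument in Helffer and Nier, 2005, Chapter 5). It is thus enough to prove a differential inequality for $f$ of mean zero that is a constant plus an element of $C_c^\infty$. A dot denotes the derivative in the direction $\mathcal Lf$.

Let $f_0(x)$ be the average of $f$ over $y$, let $f_\perp=f-f_0$, and let $j(x)$ be the average of $yf$. Then $\|j\|\le\|f_\perp\|\le\|\nabla_yf\|$, and both $\|\nabla j\|$ and $\|\nabla f_0\|$ are at most $\|\nabla_xf\|$. Define
$$\varphi=(\Lambda+\mathcal D)^{-1}f_0,\qquad\mathcal C=\langle j,\nabla\varphi\rangle,\qquad\mathcal Q=\langle f_0,\mathcal D\varphi\rangle=\|\mathcal D\varphi\|^2+\Lambda\|\nabla\varphi\|^2.$$
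The spectral theorem and Theorem 3.3 give
$$\frac\rho{2\Lambda}\|f_0\|^2\le\mathcal Q\le\frac{\|\nabla f_0\|^2}\Lambda,\qquad|\mathcal C|\le\frac{\|f\|^2}{4\sqrt\Lambda},\qquad\|\nabla^2\varphi\|^2\le C\mathcal Q.$$

We have $\mathcal A(y\cdot\nabla\varphi)=-\mathcal D\varphi+(y^T\nabla^2\varphi\,y-\Delta\varphi)$. The bracket has zero average in $y$ and norm $\sqrt2\|\nabla^2\varphi\|$. Moreover, $\dot f_0=-\nabla^*j-\beta\mathcal Df_0$. Hence
$$\langle\dot j,\nabla\varphi\rangle=\mathcal Q-\langle f_\perp,y^T\nabla^2\varphi\,y-\Delta\varphi\rangle-\alpha\langle j,\nabla\varphi\rangle-\beta\langle\nabla j,\nabla^2\varphi\rangle,$$
$$\langle j,\nabla\dot\varphi\rangle=-\langle j,\nabla(\Lambda+\mathcal D)^{-1}(\nabla^*j+\beta\mathcal Df_0)\rangle\ge-\|j\|^2-\beta\|j\|\,\|\nabla f_0\|.$$
Adding these and using Young's inequality,
$$\dot{\mathcal C}\ge\frac{\mathcal Q}2-C\Big(1+\frac{\alpha^2}\Lambda\Big)\|f_\perp\|^2-\frac{C\beta}{\sqrt\Lambda}\|\nabla_xf\|^2-\beta\|f_\perp\|\,\|\nabla_xf\|.$$

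Let $\omega=c_1\alpha\Lambda/(\alpha^2+\Lambda)$ for a small absolute constant $c_1\le1$, so that $\omega\le c_1\sqrt\Lambda/2$. The functional $\Phi=\frac12\|f\|^2-\omega\mathcal C$ lies between $\frac38\|f\|^2$ and $\frac58\|f\|^2$. We distinguish two cases.

Suppose first that $\beta\omega^2\le\alpha/4$. We use
$$\langle f,\mathcal Lf\rangle\le-\alpha\|f_\perp\|^2-\beta\|\nabla_xf\|^2,\qquad\omega\beta\|f_\perp\|\,\|\nabla_xf\|\le\frac\beta4\|\nabla_xf\|^2+\frac\alpha4\|f_\perp\|^2.$$
For $c_1$ small enough, they give
$$\dot\Phi\le-\frac\alpha2\|f_\perp\|^2-\frac\beta2\|\nabla_xf\|^2-\frac\omega2\mathcal Q\le-\frac\alpha2\|f_\perp\|^2-\Big(\frac{\beta\rho}2+\frac{\omega\rho}{4\Lambda}\Big)\|f_0\|^2\le-cr\|f\|^2.$$
In the last step we used $r\le2\alpha$. Grönwall's inequality concludes.

Suppose now that $\beta\omega^2>\alpha/4$. Then $\beta\rho\ge\alpha\rho/\Lambda$, so $r\le2\min(\alpha,\beta\rho)$. The claim follows directly from $\langle f,\mathcal Lf\rangle\le-\min(\alpha,\beta\rho)\|f\|^2$.

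The density of $\mu_t$ with respect to $\pi$ evolves under the adjoint of $P_t$, which has the same norm on functions of mean zero. This gives the bound in $\chi^2$. $\square$

### A.3 Proof of Proposition 4.2

At time $t=\log4/r$, the hypothesis gives $\langle f,P_tf\rangle\le\frac12\|f\|^2$. Hence, for $f$ of mean zero,
$$\frac{r\|f\|^2}{2\log4}\le\min\big\{\|f\|\,\|\mathcal Lf\|,\ \|f\|_\infty\|\mathcal Lf\|_1\big\}.\tag{8}$$

For $U=\rho x^2/2$ and $f=x$, we have $\|\mathcal Lf\|\le(\sqrt\rho+\beta\rho)\|f\|$. This settles the case in which $M^{2/3}/\rho$ is bounded by an absolute constant.

For the remaining case, let $R\ge1$ and $U(x)=x^2/2-\log\cosh(Rx)$. Then $|U'''|\le R^3=:M$. If $\phi$ is the standard normal density, then $\mu(x)=\frac12\phi(x-R)+\frac12\phi(x+R)$. For $x>0$,
$$\mu([x,\infty))\int_0^x\frac{du}{\mu(u)}\le2\int_0^R\frac{du}{\phi(u)}+2\sup_{v>0}\Big(\int_v^\infty\phi\Big)\Big(\int_0^v\frac1\phi\Big)\le\frac C{R\phi(R)}.$$
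For a symmetric measure, the inverse of the Poincaré constant is at most four times the supremum of the left side (Muckenhoupt, 1972). Hence Assumption 2.2 holds with $\rho=cR\phi(R)$.

Let $f(x)$ be smooth and odd, equal to $1$ for $x\ge1/R$, with $|f|\le1$, $|f'|\le CR$ and $|f''|\le CR^2$. Then $\|f\|^2\ge1/2$. On $[-1/R,1/R]$ we have $\mu\le2\phi(R)$ and $|U'|\le2R$. As $\mathcal Lf=yf'+\beta(f''-U'f')$,
$$\|\mathcal Lf\|_1\le C\phi(R)(1+\beta R)\le C\big(\rho M^{-1/3}+\beta\rho\big).$$
The claim for this pair $(\rho,M)$ follows from (8).

As $R$ varies, $M^{2/3}/\rho$ takes every sufficiently large value. Replacing $U(x)$ by $U(\sigma x)$ multiplies $(\rho,M,\alpha,\beta,r)$ by $(\sigma^2,\sigma^3,\sigma,\sigma^{-1},\sigma)$ and preserves the claim. All pairs $(\rho,M)$ are thus covered. $\square$

### A.4 Proof of Theorem 4.4

We choose $c_0$ small first, and then $C_0$ large. Set $\tau=e^{-\ell}$ and $\zeta=p\ell^{-3/2}$. The choice of parameters and (6) give
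$$\eta L\le c_0,\qquad p^2\le c_0,\qquad M\eta^{3/2}\sqrt d\le\zeta,\qquad\mu(\lambda>s)\le\tau.\tag{9}$$
Since $s^{3/2}\ge M\ell$, we have $p^{-2}\le c_0^{-1}(1+\kappa+\sqrt{d\ell})$. Thus, for $C_0$ large,
$$\max\{d,\ s/\rho,\ 1/\zeta,\ B/\varepsilon^2\}\le e^{\ell/20}.\tag{10}$$

We work under the joint law of $x\sim\mu$ and $z=x+\sqrt\eta\,v$, where $v\sim\mathcal N(0,I)$. Given $z$, the law of $x$ is proportional to $e^{-V_z}$, and Lemma 2.4 applies to it. We use the following operators on $L^2$ of the joint law.

- $E_x$ and $E_z$ are the conditional expectations given $x$ and given $z$.
- $T=E_xE_z$, acting on functions of $x$, is the kernel of the proximal sampler. Its spectrum lies in $[0,1]$. On functions of mean zero, its norm is at most $(1+\rho\eta)^{-1}$ (Chen et al., 2022, Theorem 4).
- $Q$ is the kernel of the Metropolis move. The proposal is a volume-preserving involution for fixed $z$, so $Q$ is a self-adjoint contraction with $QE_z=E_zQ=E_z$.
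- $R$ is the move $z\mapsto2x-z$, that is, $v\mapsto-v$. It is a self-adjoint isometry that fixes functions of $x$.

Write $m=m(z)$, $w=x-m$ and $x'=m-w$. Let $\Theta=V_z(x')-V_z(x)$, and let $\mathsf a=\min\{1,e^{-\Theta}\}$ be the acceptance probability.

Call $z$ *good* if $\sqrt\eta\,|\nabla V_z(m)|\le\zeta$. We have $\nabla V_z(m)=\nabla U(m_J)-\nabla U(m_{J-1})$, whose norm is at most $(\eta L)^J|\nabla U(z)|$. Also $\mathbb E|\nabla U(z)|^2\le4Ld$, because $\mathbb E_\mu|\nabla U|^2=\mathbb E_\mu\Delta U\le Ld$. By Markov's inequality and (10), $z$ fails to be good with probability at most $4^{-J}d/\zeta^2\le\tau$.

The first lemma shows that rejections are rare.

**Lemma A.1.** Conditionally on a good $z$, we have $|\mathbb Ew|\le C\zeta\sqrt\eta$ and $\|\Theta\|_q\le Cq^{3/2}\zeta$ for all $q\ge2$. Consequently, $\mathbb P(\mathsf a<1/2)\le2\tau$.

*Proof.* All expectations are conditional on $z$. The point $m$ is within $2\zeta\sqrt\eta$ of the minimizer of $V_z$, so Lemma 2.4 gives $\|w\|_q\le C\sqrt{q\eta d}$.

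For $t\in[-1,1]$, let $A_t=\mathbb E[(H(m+tw)-H(m))w]$. For a unit vector $e$, the field $G(w)=(H(m+tw)-H(m))e$ satisfies $|G|\le M|w|$ and, by (2), $|\nabla G|_F\le M$. Therefore
$$|e\cdot A_t|\le\|G-\mathbb EG\|\,\|w-\mathbb Ew\|+|\mathbb EG|\,|\mathbb Ew|\le CM\eta\sqrt d+CM\sqrt{\eta d}\,|\mathbb Ew|.$$
By (9), this means $|A_t|\le C\zeta(\eta^{-1/2}+\eta^{-1}|\mathbb Ew|)$. On the other hand,
$$0=\mathbb E\nabla V_z(x)=\nabla V_z(m)+\nabla^2V_z(m)\,\mathbb Ew+\int_0^1A_t\,dt.$$
As $\nabla^2V_z\succeq I/(2\eta)$ and $\zeta$ is small, we obtain $|\mathbb Ew|\le C\zeta\sqrt\eta$, and then $|A_t|\le C\zeta/\sqrt\eta$.

As a function of $w$, the energy error has derivatives
$$\nabla\Theta=-2\nabla V_z(m)-\int_0^1\big(H(m+tw)-H(m-tw)\big)w\,dt,\qquad\nabla^2\Theta=H(m-w)-H(m+w).$$
Thus $|\mathbb E\nabla\Theta|\le C\zeta/\sqrt\eta$ and $|\nabla^2\Theta|_F\le2M|w|$. Applying Lemma 2.4(1) twice gives
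$$\|\nabla\Theta\|_q\le Cq\zeta/\sqrt\eta,\qquad\|\Theta-\mathbb E\Theta\|_q\le Cq^{3/2}\zeta.$$
The mean $\mathbb E\Theta$ is the KL divergence of the conditional law from its reflection through $m$. By Lemma 2.4(2), applied to the reflected law, $0\le\mathbb E\Theta\le\eta\|\nabla\Theta\|^2\le C\zeta^2$. This proves the moment bound.

Markov's inequality with $q=\ell$ gives $\mathbb P(|\Theta|>1/2\mid z)\le(Cp)^\ell\le\tau$. Adding the probability that $z$ is not good yields the last claim. $\square$

The second lemma compares one reflection with one step of the proximal sampler.

**Lemma A.2.** If $f$ is a function of $x$ with $|f|\le1$, then $\|(1-E_z)f\|\le C(\|(1-Q)f\|+\sqrt\tau)$.

*Proof.* Let $\mathcal I=\mathbb E(f(x')-f(x))^2$. As $(1-Q)f=\mathsf a\,(f(x)-f(x'))$, Lemma A.1 gives $\mathcal I\le4\|(1-Q)f\|^2+8\tau$. It remains to show that $\|(1-E_z)f\|^2\le C\mathcal I$.

Differentiating the recursion for $m_i$ gives
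$$Dm_{i+1}=I-\eta H(m_i)Dm_i,$$
$$D^2m_{i+1}[e,\cdot]=-\eta(\partial_{Dm_ie}H)(m_i)Dm_i-\eta H(m_i)D^2m_i[e,\cdot].$$
As $\eta L\le1/4$, induction yields $|Dm-I|_{\rm op}\le1/2$ and $|D^2m[e,\cdot]|_F\le6\eta M|e|$. In particular $x'$ has a density, so by approximation we may assume that $f$ is smooth and compactly supported.

Let $\tilde f(x)=\mathbb E[f(x')\mid x]$, where $x'=2m(x+\sqrt\eta v)-x$. For a unit vector $e$, set $\xi=e-\frac12(Dm)^{-1}e$. Then $|\xi|\le2$ and $|\nabla_v\xi|_F\le12M\eta^{3/2}\le1$. The field $\xi$ is chosen so that $\sqrt\eta\,(D_xx')e=(D_vx')\xi$. Gaussian integration by parts gives
$$\sqrt\eta\,\partial_e\tilde f(x)=\mathbb E\big[(f(x')-f(x))\,(v\cdot\xi-\operatorname{div}_v\xi)\mid x\big].$$
By (3) for the Gaussian measure, the second factor has second moment at most $5$. Hence $\eta\|\nabla\tilde f\|^2\le5\mathcal I$, and Lemma 2.4(1) gives $\|(1-E_z)\tilde f\|^2\le10\mathcal I$. Since $\|f-\tilde f\|^2\le\mathcal I$, the claim follows. $\square$

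The third lemma is the discrete counterpart of Theorem 3.3. It says that, for a slowly varying $\varphi$, the function $(1-E_z)\varphi$ is almost odd under both reflections.

**Lemma A.3.** Let $\varphi$ be a function of $x$ with $|\varphi|\le1$, and let $g=(1-E_z)\varphi$. Then
$$\|(1+Q)g\|^2+\|(1+R)g\|^2\le C\big(\|(1-T)\varphi\|^2+p^2\|g\|^2+\tau\big).$$

*Proof.* Set $\psi=E_z\varphi$ and $W=\|(1-T)\varphi\|^2$. Let $\bar x$ and $\Sigma$ be the mean and covariance of $x$ given $z$. Decompose $g=g_1+g_2$, where
$$g_1=b\cdot(x-\bar x),\qquad b=\Sigma^{-1}\operatorname{Cov}(x,\varphi\mid z).$$
Then $\|g\|^2=\|g_1\|^2+\|g_2\|^2$ and $\mathbb E[g_1^2\mid z]=b^T\Sigma b\le1$.

We bound $\eta\|\nabla\psi\|^2$ from both sides. Differentiating the conditional law gives $\eta\nabla\psi=\Sigma b$. By Lemma 2.4(3),
$$\frac{|\Sigma|_{\rm op}}\eta\le\mathbb E\big[(1-\eta\lambda)^{-1}\mid z\big]\le1+2p^2+\mathbb P(\lambda>s\mid z).$$
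Together with (9), this yields
$$\eta\|\nabla\psi\|^2\le\|g_1\|^2+2p^2\|g\|^2+\tau.$$

For the lower bound, expand $\psi(x+\sqrt\eta v)=\sum_{k\ge0}\psi_k$ into Hermite components of degree $k$ in $v$. Then $\psi_0=T\varphi$, and
$$\eta\|\nabla\psi\|^2=\sum_{k\ge1}k\|\psi_k\|^2,\qquad\sum_{k\ge1}\|\psi_k\|^2=\langle\varphi,T(1-T)\varphi\rangle=\|g\|^2-W.$$
Comparing the two bounds, we find
$$\|g_2\|^2+\sum_{k\ge2}\|\psi_k\|^2\le W+2p^2\|g\|^2+\tau.\tag{11}$$

Since $\frac12(1+R)g=(1-T)\varphi-\sum_{k\ge2\text{ even}}\psi_k$, Inequality (11) bounds $\|(1+R)g\|$. It also bounds $\|(1+Q)g_2\|\le2\|g_2\|$. For the linear part, a direct computation gives
$$(1+Q)g_1=2b\cdot(m-\bar x)+2(1-\mathsf a)\,b\cdot w.$$
Suppose that $z$ is good. We have $1-\mathsf a\le|\Theta|$ and, conditionally on $z$, $\|b\cdot w\|_4\le C\sqrt\eta\,|b|$. By Lemma A.1 and Lemma 2.4(3), the conditional second moment of $(1+Q)g_1$ is at most $C\zeta^2\eta|b|^2\le Cp^2\,b^T\Sigma b$. For any other $z$, it is at most $4$. Hence $\|(1+Q)g_1\|^2\le Cp^2\|g\|^2+4\tau$. $\square$

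We can now prove the theorem.

**Step 1: one outer iteration.** Let $S=QR$. Let $f$ be a function of $x$ with mean zero and $|f|\le1$, and set $u=p\sum_{n\ge0}(1-p)^nS^nf$. The kernel $P$ of one outer iteration satisfies $Pf=E_xu$. It is self-adjoint in $L^2(\mu)$, because $E_xS^nE_x=E_x(QR)^{n-1}QE_x$ for $n\ge1$.

From $u=pf+(1-p)Su$ we get $\|u\|^2\le\langle f,u\rangle$. Hence $D=\|f-u\|$ satisfies
$$D^2\le\|f\|^2-\|u\|^2\le\|f\|^2-\|Pf\|^2.\tag{12}$$
The same equation, together with $Rf=f$, gives
$$(1-Q)f=(1-S)(f-u)+\frac p{1-p}(f-u).\tag{13}$$
In particular $\|(1-Q)f\|\le3D$, and Lemma A.2 yields $\|(1-E_z)f\|\le C(D+\sqrt\tau)$.

**Step 2: a lower bound on $D$.** Let $\varphi=p^2(p^2+1-T)^{-1}f$. It is a convex combination of the functions $T^nf$, so $|\varphi|\le1$. With $g=(1-E_z)\varphi$, define
$$\mathcal Q=\langle f,g\rangle=\langle f,(1-T)\varphi\rangle=\|g\|^2+p^{-2}\|(1-T)\varphi\|^2.$$
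On functions of mean zero, $1-T\succeq\rho\eta/2$. As $p^2=\eta s$ and $s\ge\rho$, the spectral theorem gives $\mathcal Q/p^2\ge\rho\|f\|^2/(3s)$.

By Lemma A.3, both $\|(1+Q)g\|$ and $\|(1+R)g\|$ are at most $C(p\sqrt{\mathcal Q}+\sqrt\tau)$. The same bound holds for
$$(1-S^*)g=(1+R)g-R(1+Q)g.$$
Since $E_z(1+Q)g=0$, Equation (13) gives
$$
\begin{aligned}
2\mathcal Q&=\langle(1-Q)f,g\rangle+\langle(1-E_z)f,(1+Q)g\rangle\\
&\le D\big(\|(1-S^*)g\|+2p\|g\|\big)+C(D+\sqrt\tau)\,\|(1+Q)g\|\\
&\le C(D+\sqrt\tau)\big(p\sqrt{\mathcal Q}+\sqrt\tau\big).
\end{aligned}
$$
Dividing by $p^2$ and using Young's inequality, we obtain $\mathcal Q/p^2\le C(D^2+\tau p^{-4})$. By (12) and homogeneity, every bounded $f$ of mean zero satisfies
$$\|Pf\|^2\le\Big(1-\frac{c\rho}s\Big)\|f\|^2+\frac{C\tau}{p^4}\|f\|_\infty^2.$$

**Step 3: iteration.** The kernel $P$ does not increase the supremum norm. By (10) and the choice of $K$,
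$$\|P^Kf\|^2\le\Big(e^{-\ell}+\frac{Cs\tau}{\rho p^4}\Big)\|f\|_\infty^2\le Ce^{-3\ell/4}\|f\|^2_\infty.$$
Let $h=d\nu_0/d\mu$, and split $h=h_1+h_2$ with $h_1=h\mathbf 1_{\{h\le4B/\varepsilon\}}$. Since $\mathbb E_\mu h^2\le B$, we have $\mathbb E_\mu h_2\le\varepsilon/4$. Therefore
$$\|\nu_K-\mu\|_{\rm TV}\le\|P^K(h_1-\mathbb E_\mu h_1)\|+2\,\mathbb E_\mu h_2\le\frac{CB}\varepsilon e^{-3\ell/8}+\frac\varepsilon2\le\varepsilon,$$
where the last step uses (10).

**Step 4: cost.** The expected number of Metropolis moves is at most $K/p$. Each uses $J$ gradients and two function values. The expected cost is thus of order
$$\ell^2\,\frac{\sqrt s}{\rho\sqrt\eta}\lesssim\ell^2\Big(\frac{\sqrt{Ls}}\rho+\frac s\rho(d\ell)^{1/4}\Big).$$
As $s/\rho\le3\ell^{2/3}\kappa_M$, this is $\mathcal O\big(\ell^3(\sqrt{\kappa\kappa_M}+\kappa_Md^{1/4})\big)$. $\square$
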